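# On the Saturation Caused by the Loss: a Unified Analysis of Kernel Classifiers through the Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which convex losses allow a kernel classifier to benefit from a well-aligned regression function when the kernel can be chosen freely. We study penalized empirical risk minimization with an arbitrary calibrated convex margin loss. The kernel and the regularization parameter may depend on the sample size but not on the data, and the constant function is unpenalized or has bounded penalty. Rates refer to the excess misclassification risk and are uniform over covariate distributions.

The answer is governed by the link function of the loss. Our main result is a converse theorem: if the link has a Taylor expansion at the origin only up to a finite order $\beta$, then no such classifier has a rate exponent above $C(\beta+1)/d$, even for affine regression functions in dimension $d$. Here $C$ is an absolute constant.

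For losses that are analytic on each side of the origin, this yields a dichotomy on the balls of a kernel with polynomial eigenvalue decay. If the link is analytic at the origin, the minimax exponent is approached on sufficiently small balls. Otherwise no polynomial rate is attainable on any ball. The logistic and exponential losses are of the first kind. The hinge loss, the smoothed hinge loss and even some strictly convex polynomial losses are of the second.

## 1 Introduction

The learning rate of a kernel method depends on how well the target is aligned with the kernel. For kernel ridge regression, the rate stops improving once the alignment passes a threshold (Caponnetto & De Vito, 2007; Li et al., 2023). This **saturation effect** comes from the penalty, and a smoother or spectrally truncated kernel removes it (Amini et al., 2022). Wang, He, Wang & Wang (2024) asked whether the same is true for a broad family of losses. They gave a positive answer when the minimizer $f^*$ of the population risk is aligned with the kernel and the risk is locally quadratic.

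In classification, however, $f^*$ is not a property of the data alone. The data determine the regression function $\eta(x)=\mathbb E[Y\mid X=x]$. The loss then produces $f^*=\zeta\circ\eta$, where $\zeta$ is its **link function**. To compare losses on the same problem, alignment must be imposed on $\eta$. The question becomes: for which losses is there *some* kernel that exploits the alignment of $\eta$?

A singular link makes $f^*$ rough, but this does not settle the question. A classifier only needs the sign of $f^*$, which is the sign of the smooth function $\eta$. Calibration inequalities bound the classification error by the surrogate error, and give nothing in the other direction. A kernel could conceivably fit $f^*$ badly and still classify at a fast rate.

In this paper, we show that this cannot happen uniformly over covariate distributions, for kernels and tuning fixed before the data are seen. Reweighting the covariates turns a poor fit near the decision boundary into a displacement of that boundary. A fast classification rate therefore forces the link to be smooth at the origin.

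### 1.1 Contributions

All results concern worst-case covariate distributions and the machines of Assumption 3.1 below.

(i) We prove a converse theorem for every calibrated convex margin loss (Theorem 4.1). If the link has finite order $\beta$ at the origin, every attainable exponent for affine $\eta$ in dimension $d$ is $O((\beta+1)/d)$. The kernel may be any bounded measurable kernel with a separable RKHS.

(ii) We prove the corresponding direct theorem (Theorem 3.2). A link of Hölder smoothness $s$ with positive derivative permits the minimax exponent for $s$-smooth $\eta$. For such links, the order $\beta/d$ in (i) is correct.

(iii) For losses that are analytic on each side of the origin, we obtain an exact criterion (Corollary 4.2). On small balls of a kernel with polynomial eigenvalue decay, a polynomial rate is attainable if and only if the link is analytic at the origin.

### 1.2 Related Work

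Zhang (2004) and Bartlett et al. (2006) characterized the convex losses that give consistent classifiers. Rates for particular losses and kernels are given by Steinwart & Scovel (2007), Lin et al. (2017) and Lai et al. (2024). Beugnot et al. (2021) remove saturation for self-concordant losses under a source condition on $f^*$. These works do not bound what a given loss can achieve with the best kernel.

The closest work is Daniely, Linial & Shalev-Shwartz (2014). They prove lower bounds over all kernels for agnostic learning of large-margin halfspaces, and in that problem every convex loss fails. Our model is well specified, some losses succeed, and the task is to identify them. We adapt three of their ideas: an alternative between shattering and low complexity, extra design points that bound the solution, and averaging over parallel slices. Kamath et al. (2020) bound kernel methods through approximation, and explain why that route is difficult for the 0-1 loss.

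## 2 Preliminaries

**Background on RKHS.** Every kernel $K$ below is bounded and measurable, with a separable reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. A *kernel machine* is a pair $(V,\Omega)$ of one of the following two forms, where $\lambda>0$:

- without intercept, $V=\mathcal H_K$ and $\Omega(f)=\lambda\|f\|_K^2$;
- with intercept, $V=\mathcal H_K+\mathbb R$ and $\Omega(f)=\lambda\inf_{b}\|f-b\|_K^2$.

We write $\Omega(f,g)$ for the associated bilinear form.

**Problem setup.** Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, with $Y\in\{-1,1\}$. The law $P$ of $X$ is called the design. The excess misclassification risk is
$$\mathcal R(f)=\int|\eta|\,\mathbf 1\{\operatorname{sign}f\ne\operatorname{sign}\eta\}\,dP .$$
The loss $\ell:\mathbb R\to[0,\infty)$ is convex and calibrated, which means that it is differentiable at $0$ with $\ell'(0)<0$ (Bartlett et al., 2006). The estimator is any measurable choice of
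$$\widehat f\in\operatorname*{argmin}_{f\in V}\Big\{\frac1n\sum_{i=1}^n\ell(Y_if(X_i))+\Omega(f)\Big\}.\tag{1}$$
A minimizer exists whenever both labels occur. If there is none, $\widehat f$ is arbitrary.

**The link and its order.** Put
$$\ell_u(z)=\tfrac{1+u}{2}\ell(z)+\tfrac{1-u}{2}\ell(-z).$$
For $|u|<1$, let $\zeta(u)$ be the smallest minimizer of $\ell_u$. The *order* of the link is
$$\beta=\sup\{b\ge0:\ \zeta(u)=p(u)+O(|u|^b)\text{ as }u\to0\text{ for some polynomial }p\}.$$

Table 1: Some losses, their links for $u\neq0$, and their orders

| Loss | $\ell(z)$ | $\zeta(u)$ | $\beta$ |
|---|---|---|---|
| Squared | $(1-z)^2$ | $u$ | $\infty$ |
| Logistic | $\log(1+e^{-z})$ | $2\operatorname{artanh}u$ | $\infty$ |
| Exponential | $e^{-z}$ | $\operatorname{artanh}u$ | $\infty$ |
| Smoothed hinge | $\frac12(1-z)_+^2-\frac12(-z)_+^2$ | $2u/(1+\lvert u\rvert)$ | $2$ |
| Quartic | $1-z+z^4$ | $(u/4)^{1/3}$ | $1/3$ |
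| Hinge | $(1-z)_+$ | $\operatorname{sign}u$ | $0$ |

Every loss that is affine near the origin has $\beta=0$, however smooth it is elsewhere.

## 3 Losses with a Smooth Link

### 3.1 Technical Assumptions

**Assumption 3.1.** The machine $(V_n,\Omega_n)$ used at sample size $n$ is deterministic, $1\in V_n$, and $\sup_n\Omega_n(1)<\infty$.

With an intercept, $\Omega_n(1)=0$, so all sequences of kernels and regularization parameters are allowed. These include all bandwidths, and all spectral truncations or transformations relative to a fixed reference measure. Without an intercept, the condition is $\lambda_n\|1\|_{K_n}^2=O(1)$.

We call an exponent $a\in(0,\frac12]$ *attainable* for $\ell$ on a class $\mathcal F$ if some sequence satisfying Assumption 3.1 has
$$\sup_{P}\ \sup_{\eta\in\mathcal F}\ \mathbb E\,\mathcal R(\widehat f)=O(n^{-a}).$$
We consider three classes, with $0<\rho<1$.

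- $\mathcal A_d(\rho)$ consists of the affine functions on $[-1,1]^d$ bounded by $\rho$.
- $\mathcal C^s_d(\rho)$ consists of the functions on $[-1,1]^d$ bounded by $\rho$ whose Hölder norm of order $s$ is at most one.
- $\mathcal B_\alpha(\rho)$, for $\alpha>1$, consists of the functions on $[-1,1]^{\mathbb N}$ with $\|\eta\|_\infty\le1$ and $\|\eta\|_{K_\alpha}\le\rho$, where $K_\alpha(x,x')=\sum_jj^{-\alpha}x_jx_j'$.

Under every design, the eigenvalues of $K_\alpha$ are $O(j^{-\alpha})$. The minimax exponent on $\mathcal C_d^s(\rho)$ is $s/(2s+d)$ (Yang, 1999).

### 3.2 The Upper Bound

**Theorem 3.2.**

*(i) Suppose that on a neighborhood of $[-\rho,\rho]$ the link is Hölder of order $s$ and has a continuous positive derivative. Then every $a<s/(2s+d)$ is attainable on $\mathcal C_d^s(\rho)$.*

*(ii) Suppose that $\zeta$ is analytic at $0$ and $\zeta'(0)>0$. Then for every $a<\alpha/(2\alpha+2)$ there is $\rho>0$ such that $a$ is attainable on $\mathcal B_\alpha(\rho)$.*

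The proof, in Appendix B, uses standard localization. Part (ii) uses the power series kernel of Shalev-Shwartz et al. (2011). Both exponents tend to $1/2$ as $s$ or $\alpha$ grows.

## 4 Losses with a Singular Link

### 4.1 The Lower Bound for Every Kernel

**Theorem 4.1.** *Let $\ell$ be a calibrated convex loss whose link has order $\beta<\infty$. If $a$ is attainable on $\mathcal A_d(\rho)$ for some $\rho>0$, then*
$$a\le \frac{5120\,(\beta+1)}{d}.$$

The proof is in Appendix C. The constant is not optimized, so the bound is informative only for large $d$.

Each $\mathcal C_d^s(\rho)$ contains a class $\mathcal A_d(\rho')$. The same bound therefore holds on $\mathcal C_d^s(\rho)$ however large $s$ is. This saturation is caused by the loss, and changing the kernel does not remove it. For the smoothed hinge loss, Theorems 3.2 and 4.1 show that the best exponent is of order $1/d$ for every $s\ge2$.

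### 4.2 A Dichotomy

Call $\ell$ *analytic on each side of the origin* if, for some $z_0>0$, its restrictions to $[-z_0,0]$ and $[0,z_0]$ each extend analytically to a neighborhood of $0$. All losses in Table 1 have this property.

**Corollary 4.2.** *Let $\ell$ be convex, calibrated and analytic on each side of the origin, and let $\alpha>1$.*

*(i) If $\zeta$ is analytic at $0$, every $a<\alpha/(2\alpha+2)$ is attainable on $\mathcal B_\alpha(\rho)$ for sufficiently small $\rho$, depending on $a$. No learning rule has an exponent above $\alpha/(2\alpha+2)$.*

*(ii) If $\zeta$ is not analytic at $0$, no positive exponent is attainable on $\mathcal B_\alpha(\rho)$ for any $\rho>0$.*

*The conclusion of (ii) also holds for every calibrated convex loss with $\beta<\infty$.*

The proof is in Appendix D. The quartic loss shows that analyticity and strict convexity of the loss itself are not enough.

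## 5 Discussions and Conclusion

### 5.1 Comparison and Discussions

Our results do not contradict the theorems of Wang et al. (2024), whose assumptions are placed on $f^*$. The two analyses differ in three ways. (a) We assume alignment of $\eta$, so all losses face the same problem. (b) We measure misclassification at a new covariate. (c) We optimize over kernels, which separates the saturation due to the loss from that due to the penalty.

### 5.2 Conclusion and Future Work

Consistency requires one derivative of a convex loss at the origin. A rate exponent that is independent of the dimension requires a Taylor expansion of its link to every order.

Several questions remain open. Theorem 4.1 does not cover data-driven tuning or data-dependent kernels, and the latter include truncation of the *empirical* kernel matrix. Its hard designs are finitely supported and depend on $n$. We also do not determine the effect of singularities away from the origin, or of links with $\beta=\infty$ outside the scope of Theorem 3.2.

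## Appendix

Section A collects properties of the link. Sections B, C and D prove Theorem 3.2, Theorem 4.1 and Corollary 4.2. Section E states two results from the literature.

**Notation.** Multiplying $\ell$ and $\Omega$ by one constant, we assume $\ell'(0)=-1$. Positive constants $c,C$ do not depend on $n$. The total mass of a measure $P$ is $|P|$.

## A Properties of the Link

We have $\ell_u'(0)=-u$, so $\zeta(u)$ has the sign of $u$ for $u\ne0$. As $z\to0$, the one-sided derivatives $\ell_u'(z\pm)$ tend to $-u$ uniformly in $|u|\le1$. Convexity and $\ell\ge0$ give
$$\ell_u(z)\ge(1-|u|)\ell(0),\qquad \ell_u(z)\ge\tfrac{1-|u|}2|z|.\tag{2}$$

**Lemma A.1.** *Let $-1<u<u'<1$. If $z\ge\zeta(u')$, then $\ell_u'(z+)\ge(u'-u)/2$. If $z\le\zeta(u)$, then $\ell_{u'}'(z-)\le-(u'-u)/2$. In particular, $\zeta$ is nondecreasing.*

*Proof.* For the first claim, $\phi(w)=\ell_w'(z+)$ is affine in $w$ and $\phi(u')\ge0$. If $z\ge0$, then $\phi(-1)\ge1$. If $z<0$, then $\phi(1)\le-1$. Either case gives $\phi(u)\ge(u'-u)/2$. The second claim is symmetric. Taking $z=\zeta(u')$ in the first claim gives monotonicity. ∎

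## B Proof of Theorem 3.2

### B.1 Error Analysis

Suppose that $|\eta|\le\rho$ and that $\zeta$ has a continuous positive derivative near $[-\rho,\rho]$. Put $f^*=\zeta\circ\eta$. For $|u|\le\rho$, Lemma A.1 gives
$$\ell_u(z)-\ell_u(\zeta(u))\ge c\min\{1,(z-\zeta(u))^2\}.\tag{3}$$
For $z=\zeta(u')$ near $\zeta(u)$, the left side is at most
$$(\ell_u-\ell_{u'})(z)-(\ell_u-\ell_{u'})(\zeta(u))\le C|u-u'|\,|z-\zeta(u)|\le C(z-\zeta(u))^2.\tag{4}$$

Let $\bar\ell=\min(\ell,M)$, which is bounded and Lipschitz. Take $M$ so large that $(1-\rho)M/2\ge\ell(0)+1$ and $\bar\ell(\pm z)=\ell(\pm z)$ for $z$ within distance one of $\zeta([-\rho,\rho])$. Then (3) also holds for $\bar\ell$. Hence $\Delta_f=\bar\ell(Yf(X))-\ell(Yf^*(X))$ satisfies
$$\mathbb E\Delta_f^2\le C\,\mathbb E\Delta_f,\qquad \mathcal R(f)^2\le C\,\mathbb E\Delta_f .$$
The second inequality uses $|\zeta(u)|\ge c|u|$.

Put $D(f)^2=\mathbb E\Delta_f+\Omega(f)$. Suppose that a sequence $\delta_n\to0$, with $\delta_n\ge n^{-1/2}$, has two properties:

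(a) Some $f_0\in V$ has $\|f_0-f^*\|_\infty^2+\Omega(f_0)\le C\delta_n^2$.

(b) For $r\ge\delta_n$, the entropy integral of $\{\Delta_f:\Omega(f)\le r^2\}$ in Lemma E.2 satisfies $\mathcal J(r)\le C\sqrt n\,\delta_nr$.

By (4), $D(f_0)\le C\delta_n$. Let $W(r)$ be the supremum over $D(f)\le r$ of the absolute difference between the empirical and true means of $\Delta_f$. Lemma E.2 gives $\mathbb EW(r)\le C\delta_nr$.

Compare $\widehat f$ with $f_0$ in (1) and use $\bar\ell\le\ell$. If $2D(f_0)\le r\le D(\widehat f)\le2r$, this gives $\frac34r^2\le2W(2r)$. Markov's inequality and a dyadic sum yield $\mathbb P(D(\widehat f)\ge r)\le C\delta_n/r$. Since $\mathcal R\le\min(1,CD)$,
$$\mathbb E\,\mathcal R(\widehat f)\le C\delta_n\log n .$$

### B.2 Choice of the Kernel

(i) Let $V$ consist of the piecewise polynomials of degree $\lceil s\rceil$ on a regular grid, with dimension $m\asymp n^{d/(2s+d)}$. The function $f^*$ is Hölder of order $s$, so it is approximated uniformly within $Cm^{-s/d}$. Give $V$ any Hilbert norm, and take $\lambda$ so small that these approximants and the constant $1$ have penalty at most $1/n$.

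The function $\bar\ell$ is a sum of two bounded monotone functions. The VC-subgraph bound therefore gives entropy at most $Cm\log(C/\varepsilon)$. Properties (a) and (b) hold with $\delta_n^2=m\log n/n$.

(ii) Fix $\nu\in(1/\alpha,1)$ with $a<1/(2+2\nu)$, and let $K=\sum_{i\ge0}\omega^iK_\alpha^i$. Its features are indexed by words $(j_1,\dots,j_i)$ and have squared sup norms $\omega^i(j_1\cdots j_i)^{-\alpha}$. For small $\omega$, the $\nu$-th powers of these numbers are summable.

Under every design, the eigenvalues of $K$ beyond the $j$-th therefore sum to $O(j^{1-1/\nu})$, and the $j$-th is $O(j^{-1/\nu})$. Thus the unit ball of $\mathcal H_K$ has $L^2$ entropy $O(\varepsilon^{-2\nu})$, uniformly in the design.

If $\zeta(u)=\sum_ic_iu^i$ near $0$, then $\|f^*\|_K^2\le\sum_ic_i^2(\rho^2/\omega)^i$, which is finite for small $\rho$. For small $\rho$, the range of $\eta$ also lies in an interval where Section B.1 applies. Properties (a) and (b) hold with $f_0=f^*$, $\delta_n=n^{-1/(2+2\nu)}$ and $\lambda=\delta_n^2$. Finally, $\|1\|_K\le1$, so Assumption 3.1 holds. ∎

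## C Proof of Theorem 4.1

### C.1 Preparations

Suppose that $a$ is attainable and $ad>5120(\beta+1)$. We may assume $\rho\le1/32$. Throughout, $n$ is large and is omitted from $(V,\Omega)$. Set
$$t=n^{-a/21},\quad\delta=t^4,\quad\varepsilon=\delta^5,\quad m=\lceil n\varepsilon^2\rceil,\quad\tau=\frac m{\varepsilon\delta},\quad k=\lfloor d/2\rfloor-2.$$
Then $m\to\infty$, $\tau\asymp n\delta^4$, and the worst-case risk is $O(t^{21})=o(\varepsilon)$. Let
$$\mathcal X_0=\{x\in[-1,1]^d:x_d=0\},\qquad x^\circ=(0,\dots,0,1),\qquad B=2+\sup_{|u|\le1/2}|\zeta(u)|.$$

The first lemma says that a successful machine has limited complexity.

**Lemma C.1.** *There is a list $S$, consisting of $x^\circ$ and $m$ points of $\mathcal X_0$, such that*
$$\|f\|_S^2=\sum_{z\in S}f(z)^2+\tau\Omega(f)$$
*is a Hilbert norm on $V$, and $f(x)^2\le3\|f\|_S^2$ for all $f\in V$ and $x\in\mathcal X_0$.*

The second says that, in some direction, averages over slices are almost polynomials.

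**Lemma C.2.** *There exist a linear function $\eta_0$ of $x_1,\dots,x_{d-1}$ with $\|\eta_0\|_\infty\le\rho/2$, a set $U$ of full measure in $[-\rho/8,\rho/8]$, and finitely supported probability measures $\mu_u$ on $\mathcal X_0\cap\{\eta_0=u\}$, $u\in U$, with the following property. For all $v,w\in V$, some polynomial $p_{v,w}$ of degree less than $k$ satisfies*
$$\Big|\int vw\,d\mu_u-p_{v,w}(u)\Big|\le C\|v\|_S\|w\|_S|u|^k\qquad(u\in U).$$

Say that $g\in V$ is *balanced* by a finitely supported positive measure $P$ on $\mathcal X_0$ if there are subgradients $r(x)\in\partial\ell_{\eta_0(x)}(g(x))$ and a number $\varphi$ such that
$$\int rv\,dP+\varphi\,v(x^\circ)+2\Omega(g,v)=0\qquad(v\in V).\tag{5}$$
This is the optimality condition of the population problem, with a free term at $x^\circ$. The third lemma says that balanced functions must have the correct sign.

**Lemma C.3.** *There is $c_0>0$ such that the following holds for all large $n$. Let $g$ be balanced by $P$, with $|g|\le B+1$ on $S\cup\operatorname{supp}P$ and $\max\{|P|,|g(x^\circ)|,\Omega(g)\}\le c_0$. Then*
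$$P(\eta_0\le-t,\ g\ge t)\le t,\qquad P(\eta_0\ge t,\ g\le-t)\le t .$$

### C.2 Proof of the Theorem

Put
$$J=\lfloor4\beta\rfloor+5,\qquad T=t^{1/(24J)},\qquad\sigma=T^{3J}.$$
Then $t=\sigma^8$ and $n=T^{-504J/a}$. Since $ad>1024J$ and $a\le1/2$, we have $k\ge504J/a+9J$, and so
$$nT^k\le\sigma^3.\tag{6}$$
We construct two balanced functions, and use their difference to approximate $\zeta$ better than its order allows.

**Step 1: choice of slices.** Take three families of intervals $I\subset[-T,T]$:

- the *coarse* intervals $[(2j-1)T/(2k),\,jT/k]$, for $j=1,\dots,k$;
- the *fine* intervals, which partition $[-T,T]$ and have lengths between $T^J$ and $2T^J$;
- the two *probe* intervals $\pm[\sigma^2,2\sigma^2]$.

Apply the Hardy–Littlewood maximal inequality to the measure $d\zeta$ on $[-\frac12,\frac12]$. Outside a set of $u$ of measure $C/M$, it gives $|\zeta(u')-\zeta(u)|\le M|u'-u|$ for all $|u'|\le\frac12$. We can thus choose distinct nodes $u_I\in I\cap U$ at which this holds with $M=C/|I|$.

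For $|z|\le B+1$, apply Lemma A.1 to the pair $u_I$ and $u_I+(z-\zeta(u_I))/M$. It gives
$$\frac{\ell_{u_I}'(z\pm)}{z-\zeta(u_I)}\ge c|I|\qquad\text{when }\pm(z-\zeta(u_I))>0.\tag{7}$$
Also, by Lagrange interpolation, every polynomial $p$ of degree less than $k$ satisfies
$$\sup_{u\in\mathbb C,\ |u|\le2T}|p(u)|\le C\max_{I\text{ coarse}}|p(u_I)|.\tag{8}$$

Let $Q=\sum_I|I|^2\mu_{u_I}$, so that $|Q|\le CT^2$. Let $Z=\operatorname{supp}Q\cup(S\cap\mathcal X_0)$ and $f^*=\zeta\circ\eta_0$.

**Step 2: two auxiliary minimizers.** Define
$$F(h)=\int(h-f^*)^2dQ+\Omega(h),\qquad \mathcal K=\{h\in V:\ h(x^\circ)=0,\ |h|\le B\text{ on }Z\}.$$
Let $f$ minimize $F$ over $\mathcal K$, and put $f_1=f+\sigma$. With $\Phi(z)=z|z|$, let $g$ minimize
$$F(h)+\frac12\int\big|\Phi(h-f^*)-\Phi(f_1-f^*)\big|\,dQ\tag{9}$$
over $\mathcal K+\sigma$. This penalization follows the variational principle of Ekeland (1974).

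For each $b$, the function $z\mapsto z^2+\frac12|\Phi(z)-b|$ is a maximum of two convex functions. Its subgradients at $z$ have the form $\kappa z$ with $\kappa\in[1,3]$. Both problems are therefore convex. They are coercive on their feasible sets, so the minimizers exist. Moreover $F(f)\le F(0)$ and $F(g)\le F(f_1)$, which gives $\Omega(f),\Omega(g)\le CT^2$.

Write $F(f+v)=F(f)+L(v)+F_2(v)$, with $L$ linear and $F_2(v)=\int v^2dQ+\Omega(v)$. Since $g-\sigma\in\mathcal K$, optimality of $f$ gives $L(g-\sigma-f)\ge0$. Hence
$$F(f_1)-F(g)=-L(g-\sigma-f)+\sigma^2F_2(1)-F_2(g-f)\le C\sigma^2.$$
Now compare $g$ with $f_1$ in (9), and use $|\Phi(y)-\Phi(z)|\ge\frac12|y-z|(|y|+|z|)$. For $e=(f_1-g)/\sigma$, we obtain
$$\int e^2\,dQ\le C,\qquad\int|e|\,|f_1-f^*|\,dQ\le C\sigma.\tag{10}$$

**Step 3: both minimizers are balanced.** We exchange the squared loss for $\ell$ by changing the weights, as in Ben-Tal & Teboulle (1990).

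Let $h\in\{f,g\}$. The constraints are finitely many and linear, so there are multipliers $\nu_x,\varphi$ and factors $\kappa(x)\in[1,3]$ with
$$\int\kappa\,(h-f^*)v\,dQ+\sum_{x\in Z}\nu_xv(x)+\varphi\,v(x^\circ)+2\Omega(h,v)=0\qquad(v\in V).$$
Here $\nu_x>0$ only where the upper constraint is active, and $\nu_x<0$ only where the lower one is. Taking $v=h-h(x^\circ)$ gives $\sum_x|\nu_x|\le CT^2$.

Let $r(x)$ be the right derivative of $\ell_{\eta_0(x)}$ at $h(x)$ if $h(x)>f^*(x)$, and the left derivative otherwise. Where $\nu_x\ne0$, the value $h(x)$ lies outside $[\zeta(-\frac12),\zeta(\frac12)]$. Lemma A.1 then shows that $r(x)$ has the sign of $\nu_x$ and $|r(x)|\ge1/8$. Define
$$P(\{x\})=\frac{\kappa(x)\,(h-f^*)(x)\,Q(\{x\})+\nu_x}{r(x)},$$
with value zero when the numerator vanishes. By (7), $P$ is a positive measure, and it balances $h$. Since $|r|\le C$,
$$|P|\le C\sum_I|I|+8\sum_x|\nu_x|\le CT,\qquad P\ge c\,|h-f^*|\,Q.\tag{11}$$
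Thus Lemma C.3 applies to both $f$ and $g$.

**Step 4: both minimizers vanish on average at the boundary.** Let $u_+$ and $u_-$ be the positive and negative probe nodes. On the slice $\{\eta_0=u_+\}$ we have $f^*>0$. By (11) and Lemma C.3,
$$c\,\sigma^6\mu_{u_+}(h\le-\sigma^2)\le t=\sigma^8 .$$
As $|h|\le B+1$, this gives $\int h\,d\mu_{u_+}\ge-C\sigma^2$. Similarly, $\int h\,d\mu_{u_-}\le C\sigma^2$.

The functions $1,f,f_1,g$ all have $\|\cdot\|_S^2\le Cn$. By (6), the error in Lemma C.2 for any pair of them is at most $C\sigma^3$ at every node. By (8), $p_{h,1}$ is bounded by $C$ on $|u|\le2T$, so its derivative is at most $C/T$ in modulus on $[-T,T]$. The two one-sided bounds now give
$$|p_{f,1}(0)|+|p_{g,1}(0)|\le C\sigma^2/T.\tag{12}$$

**Step 5: a rational approximation of the link.** Put
$$p=1+\frac{p_{f,1}-p_{g,1}}{\sigma},\qquad q=\frac{p_{f_1,f_1}-p_{g,f_1}}{\sigma}.$$
At each node $u$, these are within $C\sigma^2$ of $\int e\,d\mu_u$ and $\int ef_1\,d\mu_u$, respectively.

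The first bound in (10) gives $\int|e|\,d\mu_u\le C/T$ at coarse nodes. By (8), $|p|$ and $|q|$ are at most $C/T$ on the disc $|u|\le2T$. Since $f^*$ equals $\zeta(u)$ on the support of $\mu_u$, the second bound in (10) gives
$$|q(u)-\zeta(u)p(u)|\le C\sigma T^{-2J}=CT^J\qquad\text{at fine nodes}.$$

By (12), $p(0)=1+O(\sigma/T)$. Also $|p'|\le C/T^2$ on $|u|\le T$, so $|p|\ge1/2$ on the disc $|u|\le T^3$. On this disc, $\chi=q/p$ is holomorphic and bounded by $C/T$. On the disc of half the radius, $|\chi'|\le CT^{-4}$.

Each real $u$ with $|u|\le T^4$ lies between two fine nodes within distance $4T^J$. Monotonicity of $\zeta$ gives $|\zeta(u)-\chi(u)|\le CT^{J-4}$. On the same interval, the Taylor polynomial of $\chi$ of degree $J-1$ has error at most $CT^{J-1}$.

Put $\varrho=T^4$ and $b_0=J/4-1$. We have found a polynomial $\pi_\varrho$ of degree less than $J$ with
$$\sup_{|u|\le\varrho}|\zeta(u)-\pi_\varrho(u)|\le C\varrho^{b_0}.\tag{13}$$

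**Step 6: conclusion.** The values of $\varrho$ for consecutive $n$ have ratio tending to one, so (13) holds for every small $\varrho$. Since $b_0>\beta$, we can fix a noninteger $b\in(\beta,b_0)$.

We finish with Campanato's telescoping argument. By (13), the coefficient of $u^i$ in $\pi_\varrho-\pi_{\varrho/2}$ is $O(\varrho^{b-i})$. Sum these differences over dyadic $\varrho$. For $i<b$, the coefficient of $u^i$ in $\pi_\varrho$ converges to some $c_i$, with error $O(\varrho^{b-i})$. For $i>b$, it is $O(\varrho^{b-i})$. Therefore
$$\zeta(u)=\sum_{i<b}c_iu^i+O(|u|^b),$$
which contradicts the definition of $\beta$. ∎

#### C.2.1 Proof of Lemma C.1

The norm $\|f\|_G^2=f(x^\circ)^2+\tau\Omega(f)$ is equivalent to the RKHS norm of $K$, or of $K+1$ in the case with intercept. It makes $V$ a separable RKHS with a bounded kernel $G$.

Choose $z_1,\dots,z_m\in\mathcal X_0$ whose Gram matrix $\mathbf G$ makes $\det(I+\mathbf G)$ at least half of its supremum. Put
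$$\vartheta_i(x)=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_G^2+\sum_{j\ne i}f(z_j)^2}.$$
Replacing $z_i$ by $x$ multiplies the determinant by $(1+\vartheta_i(x))/(1+\vartheta_i(z_i))$. If $\vartheta_i(z_i)\le1$ for some $i$, then $\vartheta_i\le3$ on $\mathcal X_0$, and the lemma follows. We show that the other case contradicts the assumed rate.

In that case, $\mathbf G(I+\mathbf G)^{-1}$ has diagonal entries $\vartheta_i(z_i)/(1+\vartheta_i(z_i))>1/2$. This matrix is dominated by both $I$ and $\mathbf G$. Lemma E.1 gives a set $D$ of $m'=\lfloor m/8\rfloor$ distinct points whose Gram matrix is at least $I/8$. Every $\{0,1\}$-valued function on $D$ thus extends to some $v\in V$ with
$$\Omega(v)\le8m'/\tau\le\varepsilon\delta .$$

Take the uniform design on $D$ and $\eta\equiv\varepsilon$. Put
$$s_z=\frac1n\sum_{i:X_i=z}Y_i,\qquad A=\{z\in D:s_z\le-\varepsilon/m'\}.$$
Each $s_z$ has mean $\varepsilon/m'$ and standard deviation asymptotic to $\varepsilon/(\sqrt8\,m')$. Since $n/m'\to\infty$, the central limit theorem gives $\mathbb E|A|\ge cm'$. Also, $\mathbb E\sum_z|s_z|\le2\varepsilon$.

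We may ignore the exponentially unlikely event that all labels agree. Comparing $\widehat f$ with $0$ and using (2) gives $\Omega(\widehat f)\le\ell(0)\sum_z|s_z|$.

Let $A'=\{z\in A:\widehat f(z)\ge0\}$, and let $v$ extend the indicator of $A'$. The empirical loss at $z$ is convex in $f(z)$, with derivative $-s_z$ at zero. The derivative of (1) at $\widehat f$ in the direction $-v$ is nonnegative, so
$$\varepsilon|A'|/m'\le2\sqrt{\Omega(\widehat f)\,\Omega(v)}.$$
Hence $\mathbb E|A'|\le C\sqrt\delta\,m'$. Every point of $A\setminus A'$ is misclassified, so $\mathbb E\,\mathcal R(\widehat f)\ge c\varepsilon$. This is a contradiction. ∎

#### C.2.2 Proof of Lemma C.2

This is the classical smoothing property of the Radon transform, applied to a Hilbert-valued function. Let $\psi_x$ represent evaluation at $x$ in $(V,\|\cdot\|_S)$, so that $\|\psi_x\|_S^2\le3$ on $\mathcal X_0$.

For $x=(y,s,0)$ with $y\in[0,1]^{d-2}$ and $|s|\le1$, put $\Psi(y,s)=\psi_x\otimes\psi_x$. Set $\Psi=0$ elsewhere. This function is bounded, and it is strongly measurable because $V$ is separable. Define
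$$R_\theta(s)=\int\Psi(y,s+\langle\theta,y\rangle)\,dy .$$
Its Fourier transform is $\widehat R_\theta(\xi)=\widehat\Psi(-\xi\theta,\xi)$. A change of variables and Plancherel's theorem give
$$\int_{\mathbb R^{d-2}}\int_{\mathbb R}|\xi|^{d-2}\|\widehat R_\theta(\xi)\|^2\,d\xi\,d\theta=\|\widehat\Psi\|_{L^2}^2\le C .$$

For some $\theta\in[0,1/(2d)]^{d-2}$, the function $R_\theta$ therefore has Sobolev norm of order $(d-2)/2$ at most $C$. Since $k+\frac12<(d-2)/2$, it agrees almost everywhere with a function whose first $k$ derivatives are bounded by $C$. By Taylor's theorem, it is almost everywhere within $C|s|^k$ of a polynomial of degree less than $k$ with coefficients in $V\otimes V$.

Take $\eta_0(x)=\frac\rho4(s-\langle\theta,y\rangle)$. For $|u|\le\rho/8$, $R_\theta(4u/\rho)$ is the mean of $\psi_x\otimes\psi_x$ under a probability measure on $\mathcal X_0\cap\{\eta_0=u\}$. For $u\neq0$, the law of large numbers gives a finitely supported $\mu_u$ that reproduces this mean within $|u|^k$. Pairing with $v\otimes w$ proves the lemma. ∎

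#### C.2.3 Proof of Lemma C.3

The two claims are symmetric. Suppose that $A=\{\eta_0\le-t,\ g\ge t\}$ has $P(A)>t$. We construct a distribution on which $\widehat f$ has large risk. Note that $|r|\le C$, and that $r\ge\ell_{\eta_0}'(0)\ge t$ on $A$.

*Reducing the support.* We use Maurey's sampling argument. Let $N=\lceil n\delta^3\rceil$. Draw $N$ independent points from $P$, padded to a probability measure by a dummy point. Let $P_1$ give mass $1/N$ to each draw other than the dummy.

By Lemma C.1, the functional $v\mapsto\int rv\,d(P_1-P)$ has expected squared dual norm at most $C/N$. Since $Nt\to\infty$ and $c_0$ is small, some realization has $|P_1|\le1/4$, $P_1(A)\ge t/2$ and
$$\int rv\,d(P_1-P)=\sum_{z\in S}w(z)v(z)+\tau\Omega(w,v)\quad(v\in V),\qquad\|w\|_S^2\le C/N.\tag{14}$$
Let $P_2$ place mass $4|w(z)|+1/N$ at each entry $z$ of $S$. Then $|P_2|\le C\sqrt{m/N}\le C\delta$.

*Defining the distribution.* Let $A_1=\{x\in A:r(x)\le1/8\}$. Put $\theta=t/(2r)\le1/2$ on $A_1$, and $\theta=0$ elsewhere. Let $P'$ consist of $(1-\theta)P_1+P_2$ together with the remaining mass $\pi\ge1/2$ at $x^\circ$.

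Taking $v=1$ in (5) gives $|\varphi|\le C\sqrt{c_0}$. The map $u\mapsto\ell_u'(g(x^\circ)+)$ is affine, and it is uniformly close to $-u$ when $c_0$ is small. It therefore equals $\varphi/\pi$ at some $u^\circ$ with $|u^\circ|\le\rho/2$. Define
$$\eta(x)=\eta_0(x)+u^\circ x_d\in\mathcal A_d(\rho).$$
This agrees with $\eta_0$ on $\mathcal X_0$, and $\eta(x^\circ)=u^\circ$.

*The population objective.* Let $H(f)=\int\ell_\eta(f)\,dP'+\Omega(f)$. For $f\in V$, put
$$v=f-g,\qquad D=\ell_\eta(f)-\ell_\eta(g)-rv\ge0\quad\text{on }\operatorname{supp}P.$$
By (2),
$$\int\big(\ell_\eta(f)-\ell_\eta(g)\big)dP_2+\sum_{z\in S}w(z)v(z)\ge-C\delta.$$
Also, $\Omega(v)+\tau\Omega(w,v)\ge-\tau^2\Omega(w)/4\ge-C\tau/N\ge-C\delta$. Combining these two bounds with (5), (14) and convexity at $x^\circ$ gives
$$H(f)-H(g)\ge\frac12\int_A\big(D-t\,v\,\mathbf 1_{A_1}\big)\,dP_1-C\delta.\tag{15}$$

The integrand is at least $t^2-Ct\,\mathbf 1\{f>0\}$, as the following cases show.

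- On $A_1$ with $f\le0$, we have $-tv\ge t^2$.
- On $A_1$ with $f>0$, only $v>0$ needs checking. By (2), $D\ge\max(0,v/8-C)$, so $D-tv\ge-Ct$.
- On $A\setminus A_1$, the case $f>0$ follows from $D\ge0$. For $f\le0$, take a constant $z_1>0$ with $\ell_u'(z+)\le1/16$ for all $z\le z_1$ and $|u|\le1/32$. Since $r>1/8$, we have $g>z_1$, and so $D\ge z_1/16\ge t^2$.

Thus (15) becomes
$$H(f)-H(g)\ge\tfrac14t^3-Ct\,P_1(A\cap\{f>0\})-C\delta.\tag{16}$$

*The sample.* The design $P'$ has at most $2N$ atoms. Each pair of an atom and a label has probability at least $1/(8N)$. Since $n\delta^2/N\asymp1/\delta$ is a positive power of $n$, Chernoff's bound shows that, with probability tending to one, all empirical frequencies are within a factor $1\pm\delta$ of these probabilities.

On this event both labels occur. As $\ell\ge0$, we have $(1-\delta)H(\widehat f)\le(1+\delta)H(g)$, and hence $H(\widehat f)-H(g)\le C\delta=Ct^4$. By (16), $P_1(A\cap\{\widehat f>0\})\ge ct^2$. Since $P'\ge P_1/2$ and $\eta\le-t$ on $A$,
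$$\mathbb E\,\mathcal R(\widehat f)\ge ct^3 .$$
This contradicts the bound $O(t^{21})$. All constants are uniform in $(g,P)$. ∎

## D Proof of Corollary 4.2

Suppose first that $\beta<\infty$. Consider the $d$-dimensional cube on which $x_1=1$ and $x_j=0$ for $j>d+1$. The restrictions of $\mathcal B_\alpha(\rho)$ to this cube include $\mathcal A_d(\rho')$ for some $\rho'>0$. For designs on the cube, a minimizer of (1) restricts to a minimizer for the restricted kernel, and Assumption 3.1 is preserved. Theorem 4.1 thus applies for every $d$, so no positive exponent is attainable.

Now let $\ell$ be analytic on each side of the origin, with $\beta=\infty$. Since $\zeta(u)$ has the sign of $u$, we have $\zeta(u)=O(u)$. For small $z\ge0$, put
$$\xi(z)=\frac{\ell'(-z)-\ell'(z)}{\ell'(-z)+\ell'(z)}.$$
This function extends analytically around $0$, and $\xi(0)=0$. The equation $\ell_u'(\zeta(u))=0$ reads $\xi(|\zeta(u)|)=|u|$, which forces $\xi'(0)>0$.

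Hence $\zeta(u)=\xi^{-1}(u)$ for small $u\ge0$, and $\zeta(u)=-\xi^{-1}(-u)$ for small $u\le0$. As $\beta=\infty$, these two power series coincide. So $\zeta$ is analytic at $0$ with $\zeta'(0)>0$, and Theorem 3.2(ii) applies. Conversely, an analytic link has $\beta=\infty$. This proves the dichotomy.

For the minimax claim, take the uniform design on the rows of a Hadamard matrix of order $m\asymp n^{1/(\alpha+1)}$, padded with zeros. Any vector $v$ of values on these points is realized by a function with squared $K_\alpha$-norm at most $m^{\alpha-1}\|v\|_2^2$. Thus $\mathcal B_\alpha(\rho)$ realizes all sign patterns of amplitude $cm^{-\alpha/2}$. Assouad's lemma gives worst-case risk at least $cn^{-\alpha/(2\alpha+2)}$ for every learning rule. ∎

## E Supporting Lemmas

**Lemma E.1** (Spielman & Srivastava, 2012, Theorem 2, with $L=A^{1/2}$ and $\epsilon=1/2$). *Let $A$ be an $m\times m$ matrix with $0\preceq A\preceq I$ and $\operatorname{tr}A\ge m/2$. Then $A$ has a principal submatrix of order $\lfloor m/8\rfloor$ whose least eigenvalue is at least $1/8$.*

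**Lemma E.2** (van der Vaart & Wellner, 2011, Theorem 2.1; Dudley's bound when $r\ge1$). *Let $\mathcal G$ be a pointwise separable class of measurable functions bounded by one, with $\mathbb Eh^2\le r^2$ for all $h\in\mathcal G$. Put*
$$\mathcal J(r)=\sup_Q\int_0^r\sqrt{1+\log N(\varepsilon,\mathcal G,L^2(Q))}\,d\varepsilon,$$
*where $N$ is the covering number and $Q$ ranges over finitely supported probability measures. Then, for an independent sample $W_1,\dots,W_n$,*
$$\mathbb E\sup_{h\in\mathcal G}\Big|\frac1n\sum_{i=1}^nh(W_i)-\mathbb Eh\Big|\le C\Big(\frac{\mathcal J(r)}{\sqrt n}+\frac{\mathcal J(r)^2}{nr^2}\Big).$$
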